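\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,float}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newtheorem{ejem}{Example}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MR}{\mathcal{R}}

\begin{document}

\title{\bf Generalized binary utilities for goods and fair mechanisms with balanced payments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under generalized binary utility functions, every indivisible good has a public price, and each agent values it either at that price or at zero. Allocations that are Pareto optimal (PO) and envy-free up to any positively valued good (EFX) are then easy to find. However, some envy remains, and the known greedy algorithm can be manipulated. We ask whether the agents can remove both defects by small payments among themselves, with no outside money.
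The answer is yes, provided that utilities are quasi-linear in money and that goods requested by nobody are withheld. We give a deterministic polynomial-time mechanism which is group strategyproof and envy-free, whose payments add up to zero, and whose allocation is EFX and PO. With $n$ agents, nobody pays or receives more than $(n-1)/2$ times the highest price, whatever the number of goods.
This bound is exactly optimal among the efficient group strategyproof mechanisms that treat agents, and goods of equal price, symmetrically. The lower bound already holds for binary utilities and $n(n-1)/2$ goods. For chores, in contrast, an efficient, symmetric and strategyproof mechanism with balanced payments for two agents needs payments linear in the number of chores.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing indivisible goods among agents is a basic problem in economics and in multiagent systems. A good procedure should be efficient, it should leave no agent envious, and it should give nobody a reason to lie. These goals conflict as soon as two agents want the same single good. The traditional remedy is money: the heir who keeps the piano compensates the others. In an inheritance or a divorce there is no sponsor, so the payments should add up to zero. They should also be small, because their purpose is only to correct for indivisibility.

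With general utility functions, this remedy is incompatible with incentives. An efficient strategyproof mechanism cannot balance its budget \cite{GL79}. If an outside sponsor pays instead, then efficiency, envy-freeness and strategyproofness together may require subsidies that grow linearly with the number of goods, even under additive utilities \cite{Goko}.

Camacho, Fonseca-Delgado, Pino P\'erez and Tapia \cite{CFPT} studied \emph{generalized binary} (g-binary) utility functions, which include both binary and identical utilities. Every good has a market price, and an agent values it at that price if she wants it and at zero otherwise. They proved that, in these scenarios, Pareto optimality (PO) is the same as maximal utilitarian welfare. They also proved that a greedy algorithm finds a PO allocation which is envy-free up to any positively valued good (EFX). Their algorithm takes the agents' wish lists as given, and it leaves some envy.

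Since the goods already carry prices, the following question is natural.

\begin{quote}
\emph{Can the agents of a g-binary scenario make an EFX and PO allocation envy-free and immune to manipulation by paying one another amounts that do not grow with the number of goods?}
\end{quote}

The restriction on the amounts is essential. One could simply sell every good at its price and share the revenue equally. But then an agent who asks only for goods that nobody else wants would hand over almost all of their value.

In this work we answer the question for goods. We assume that prices are public, that utilities are quasi-linear in money, and that a good requested by nobody is not handed out. Let $n$ be the number of agents, $m$ the number of goods and $\pi$ the highest price. We establish the following results:

\begin{enumerate}
\item There is a deterministic polynomial-time mechanism that is envy-free and budget balanced, and whose allocation is EFX and PO. No agent pays or receives more than $(n-1)\pi/2$ (Theorem~\ref{thm:main}).

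\item This mechanism is group strategyproof in the strong sense: if no liar loses by a joint lie, then nobody gains by it (Theorem~\ref{thm:gsp}).

\item The mechanism is symmetric, that is, final utilities do not depend on the names of the agents or of equally priced goods. If at least $n(n-1)/2$ goods have price $\pi$, no efficient, symmetric and group strategyproof mechanism improves the bound $(n-1)\pi/2$, even with outside money (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent To our knowledge, these results are new even for binary utilities. We also show that, for two agents, symmetric mechanisms cannot achieve the same for chores, or for goods when unrequested goods must be handed out (Theorem~\ref{thm:chores}).

The idea is to let every \emph{pair} of agents put $\pi/2$ each into a pot that only the two of them may draw from. If the goods were divisible, goods and pots could be shared by the egalitarian rule of Bogomolnaia and Moulin \cite{BM04}, which is group strategyproof. Rounding a divisible allocation does not in general preserve incentives. We show that, once the pots are present, no rounding is needed: the egalitarian solution can be realized exactly without cutting any good.

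Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:stable} studies the allocations and payments that we use, and Section~\ref{sec:mech} presents the mechanism. Section~\ref{sec:limits} contains the lower bounds. Section~\ref{sec:related} compares our results with earlier ones, and Section~\ref{sec:concl} lists some open questions. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Let $\MA=\{1,\dots,n\}$ be the set of agents, with $n\geq2$, and let $\MR$ be a set of $m$ goods. Each good $r$ has a publicly known price $p_r>0$. We write $p(X)=\sum_{r\in X}p_r$ and $\pi=\max_r p_r$. In statements about running time, prices are rational numbers written in binary.

\begin{defi}[\cite{CFPT}]
In a goods g-binary scenario, each agent $i$ has a \emph{wish list} $W_i\subseteq\MR$, and her utility for a bundle $X\subseteq\MR$ is $u_i(X)=p(X\cap W_i)$.
\end{defi}

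We call $W=(W_1,\dots,W_n)$ a \emph{profile}, and we say that $i$ \emph{requests} the goods of $W_i$. Utilities are binary when all prices equal $1$, and identical when all wish lists are equal.

An \emph{allocation} $F=(F_1,\dots,F_n)$ consists of pairwise disjoint bundles. In \cite{CFPT}, every good is assumed to be wanted by someone. This cannot be assumed of reports, so we allow goods to remain unassigned. Our mechanism leaves unassigned only the goods that nobody requests.

An \emph{outcome} is a pair $(F,y)$ with $y\in\mathbb{R}^n$. Here $y_i$ is the amount that agent $i$ receives, and it is negative if she pays. Her \emph{final utility} is $U_i=u_i(F_i)+y_i$.

\subsection{Fairness, efficiency, and incentives}

An allocation is \emph{efficient} if it maximizes the utilitarian welfare $\sum_i u_i(F_i)$. This happens exactly when every requested good goes to an agent who requests it, and it is equivalent to PO \cite[Theorems 3 and 5]{CFPT}.

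\begin{defi}
An allocation $F$ is \textbf{EFX} if $u_i(F_i)\geq u_i(F_j\setminus\{r\})$ for all $i,j\in\MA$ and all $r\in F_j\cap W_i$. An outcome $(F,y)$ is
\begin{enumerate}
\item \textbf{envy-free} if $u_i(F_i)+y_i\geq u_i(F_j)+y_j$ for all $i,j\in\MA$;
\item \textbf{budget balanced} if $\sum_i y_i=0$.
\end{enumerate}
\end{defi}

A \emph{mechanism} maps each reported profile to an outcome. It has one of the above properties if its output always has that property with respect to the reports. We write $U_i(W)$ for the final utility of $i$ when $W$ is both the true and the reported profile.

\begin{defi}
Let $W$ be the true profile. A \emph{manipulation} by a set $C\subseteq\MA$ is a profile $W'$, with $W'_j=W_j$ for $j\notin C$, whose outcome $(F',y')$ satisfies
\[
p(F'_i\cap W_i)+y'_i\geq U_i(W)\qquad\text{for all } i\in C,
\]
with at least one strict inequality. A mechanism is \textbf{group strategyproof} if there is no manipulation at any profile. It is \textbf{strategyproof} if there is none with $|C|=1$.
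\end{defi}

Thus we also exclude lies that cost the liar nothing and help a friend.

\begin{defi}
A mechanism is \textbf{symmetric} if $U_{\sigma(i)}(W')=U_i(W)$ for all $i$, whenever $\sigma$ is a permutation of $\MA$, $\rho$ is a price-preserving permutation of $\MR$, and $W'_{\sigma(i)}=\rho(W_i)$ for all $i$.
\end{defi}

Symmetry concerns final utilities only. Ties between allocations may be broken in any way.

\section{Stable allocations and their settlements}\label{sec:stable}

The greedy algorithm of \cite{CFPT} goes through the goods by decreasing price. It gives each good to a requester whose current utility is lowest, with ties going to the smallest index. The following example shows that bounded payments cannot make it strategyproof.

\begin{ejem}\label{ex:greedy}
There are three agents and $m=20q$ goods of price $1$, processed in three groups. The first $8q$ goods are requested by agents $1$ and $2$, the next $4q$ by agents $1$ and $3$, and the last $8q$ by agents $1$ and $2$. Table~\ref{tab:greedy} gives the bundle sizes after each group.
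\begin{table}[H]
\centering
\caption{Two runs of the greedy algorithm.}\label{tab:greedy}
\begin{tabular}{lccc}
\hline
Agent 1 & Group 1 & Group 2 & Group 3\\ \hline
tells the truth & $(4q,4q,0)$ & $(4q,4q,4q)$ & $(8q,8q,4q)$\\
hides group 1 & $(0,8q,0)$ & $(2q,8q,2q)$ & $(9q,9q,2q)$\\ \hline
\end{tabular}
\end{table}
\noindent The lie gains $q$ goods. To deter it, some payment must have absolute value at least $q/2=m/40$.
\end{ejem}

We therefore use a different family of EFX allocations.

\begin{defi}\label{def:stable}
The \emph{load} of agent $i$ in an allocation $F$ is $L_i=p(F_i)$. We call $F$ \textbf{stable} if it is efficient, $F_i\subseteq W_i$ for all $i$, and
\[
L_j-p_r\leq L_i\qquad\text{for all } i,j\in\MA \text{ and all } r\in F_j\cap W_i .
\]
\end{defi}

If goods are read as jobs and agents as machines, stable allocations are the pure Nash equilibria of a load balancing game. The next result therefore finds one in polynomial time, after the prices are scaled to integers and the unrequested goods are removed.

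\begin{theorem}[Gairing, L\"ucking, Mavronicolas and Monien \cite{GLMM}]\label{thm:glmm}
Consider identical machines and jobs with positive integer weights, each job having a nonempty set of allowed machines. One can compute in polynomial time an assignment of the jobs to allowed machines in which no job can reduce the load it experiences by moving to another allowed machine.
\end{theorem}

We now turn to the payments. A \emph{pairwise scheme} is an $n\times n$ matrix $z$ with $z_{ij}=-z_{ji}$ and $|z_{ij}|\leq\pi/2$. The entry $z_{ij}$ is the amount that $i$ receives from $j$, so the scheme induces the payments $y_i=\sum_j z_{ij}$. Payments inside a set $K\subseteq\MA$ cancel, and hence
\begin{equation}\label{eq:cut}
\sum_{i\in K}y_i=\sum_{i\in K}\sum_{j\notin K}z_{ij}\leq\frac{\pi}{2}\,|K|\,(n-|K|).
\end{equation}

\begin{defi}
A pairwise scheme $z$ is a \textbf{settlement} for the loads $L$ if the numbers $U_i=L_i+y_i$ satisfy
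\[
U_i<U_j\ \Longrightarrow\ z_{ij}=\pi/2 .
\]
\end{defi}

In words, any two agents either end up equally well off, or the better off pays the other as much as is allowed. The following lemma is the key to all our positive results.

\begin{lema}\label{lem:gap}
Every vector of loads has a settlement. In any settlement, $U_i<U_j$ implies $y_i-y_j\geq\pi$ and $L_j-L_i>\pi$.
\end{lema}

In a stable allocation, $i$ cannot request a good of $j$ when $L_j-L_i>\pi$. So, after the settlement, every assigned good is held by one of the poorest agents who request it. Different stable allocations may have different loads, but the next theorem shows that the settlement erases these differences.

\begin{theorem}\label{thm:unique}
Fix a profile in a goods g-binary scenario. All stable allocations, with all their settlements, give the same vector $U$ of final utilities. Moreover, let $V$ be the vector of final utilities of any allocation combined with any pairwise scheme. Then, for every $k$, the sum of the $k$ smallest entries of $U$ is at least the sum of the $k$ smallest entries of $V$.
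\end{theorem}

Thus $U$ maximizes the egalitarian welfare $\min_i V_i$ over all these vectors $V$. By a standard majorization inequality \cite{MO}, it also maximizes the Nash welfare $\prod_i V_i$ over the nonnegative ones. Without payments, both problems are NP-hard already for two identical agents, since they contain the partition problem.

\section{A simple mechanism and its properties}\label{sec:mech}

Algorithm~\ref{algo} finds a stable allocation and computes the net payments of a settlement. It does not need the matrix $z$. It first lets each agent receive $\pi/2$ from everyone after her in the order of loads, and pay $\pi/2$ to everyone before her. It then averages over the stretches where these payments overshoot. This last step is the classical isotonic regression \cite{Ayer}.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{The prices and the reported wish lists $W_1,\dots,W_n$}
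\KwOut{An outcome $(F,y)$}
$F\gets$ a stable allocation, with loads $L_1,\dots,L_n$\;
Number the agents so that $L_1\leq\dots\leq L_n$\;
$a_k\gets L_k+(n+1-2k)\,\pi/2$ for $k=1,\dots,n$\;
$s\gets0$\;
\While{$s<n$}{
 $\theta\gets\min\{(a_{s+1}+\dots+a_k)/(k-s): s<k\leq n\}$\;
 $e\gets$ the largest $k$ attaining this minimum\;
 $y_k\gets\theta-L_k$ for $k=s+1,\dots,e$\;
 $s\gets e$\;
}
\Return{$(F,y)$}\;
\caption{The settlement mechanism}\label{algo}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under a goods g-binary scenario, Algorithm~\ref{algo} runs in polynomial time and is symmetric. Its allocation is efficient and EFX. Its outcome is envy-free and budget balanced, and $|y_i|\leq(n-1)\pi/2$ for every agent $i$.
\end{theorem}

Adding the $n$ envy-freeness inequalities of agent $i$ gives $U_i\geq u_i(\MR)/n$. So every agent obtains her proportional share, and nobody pays more than her bundle is worth to her. Also, since the allocation is efficient, no other budget balanced outcome Pareto dominates $(F,y)$.

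\begin{theorem}\label{thm:gsp}
Under a goods g-binary scenario, Algorithm~\ref{algo} is group strategyproof, whichever stable allocation is selected in its first line.
\end{theorem}

\begin{ejem}
There are seven goods. The goods $r_2$ and $r_3$ have price $2$, and the others have price $\pi=3$. Agents $1$ and $2$ request $\{r_1,r_2,r_3\}$, and agent $3$ requests $\{r_3,\dots,r_7\}$. Table~\ref{tab:run} shows a run of Algorithm~\ref{algo}.
\begin{table}[H]
\centering
\caption{A stable allocation and its settlement.}\label{tab:run}
\begin{tabular}{cccccc}
\hline
Agent & $F_i$ & $L_i$ & $a_i$ & $y_i$ & $U_i$\\ \hline
1 & $\{r_1\}$ & 3 & 6 & $2$ & 5\\
2 & $\{r_2,r_3\}$ & 4 & 4 & $1$ & 5\\
3 & $\{r_4,\dots,r_7\}$ & 12 & 9 & $-3$ & 9\\ \hline
\end{tabular}
\end{table}
\noindent Agent $3$ pays $3/2$ to each of the others, and agent $2$ pays $1/2$ to agent $1$. If agent $1$ hides her interest in $r_1$, she obtains the better bundle $\{r_2,r_3\}$. Her payment then drops to $1$, so her final utility is still $5$. If we add further goods of price at most $3$ that only agent $3$ requests, the payments do not change.
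\end{ejem}

Sometimes a fixed sum must be shared together with the goods, such as the cash in an estate. Adding the same constant to all payments affects neither envy nor incentives, which gives the following.

\begin{coro}\label{coro:cash}
Under a goods g-binary scenario, for any fixed amount $B$, adding $B/n$ to each payment of Algorithm~\ref{algo} gives an efficient, symmetric, envy-free and group strategyproof mechanism that distributes exactly $B$. For $B=n(n-1)\pi/2$, all payments lie in $[0,(n-1)\pi]$.
\end{coro}

\section{Some limits of mechanisms with small payments}\label{sec:limits}

One pot for every pair of agents may seem wasteful. The next theorem shows that a symmetric mechanism cannot do with less. It assumes neither envy-freeness nor budget balance.

\begin{theorem}\label{thm:lower}
Suppose that at least $n(n-1)/2$ goods have price $\pi$. There is a profile at which every efficient, symmetric and group strategyproof mechanism has $y_k-y_{k+1}=\pi$ for $k=1,\dots,n-1$. Consequently, at this profile:
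\begin{enumerate}
\item some payment has absolute value at least $(n-1)\pi/2$;
\item if all payments are nonnegative, the largest is at least $(n-1)\pi$ and their sum is at least $n(n-1)\pi/2$.
\end{enumerate}
\end{theorem}

Within this class of mechanisms, the bounds of Theorem~\ref{thm:main} and Corollary~\ref{coro:cash} are therefore exact, already for binary utilities.

The results of \cite{CFPT} hold for chores as well as for goods. In a chores g-binary scenario, every chore must be assigned, and an agent's utility for it is either zero or a common negative number. The definitions of efficiency, symmetry and strategyproofness carry over unchanged. Once incentives are considered, the two cases differ. The same argument explains why we withhold unrequested goods.

\begin{theorem}\label{thm:chores}
Consider two agents and $m=4q$ chores with utilities in $\{0,-1\}$. Every efficient, symmetric, strategyproof and budget balanced mechanism makes, at some profile, a payment of absolute value at least $m/8$. The same holds for two agents and $m=4q$ goods of price $1$ if every good must always be handed out.
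\end{theorem}

Finally, bounded payments do not suffice in the $\epsilon$-g-binary scenarios of \cite{CFPT}, where an unwanted good is worth $\epsilon>0$ instead of $0$. This has nothing to do with incentives.

\begin{ejem}
Suppose that agent $1$ values each good at its price, and that the others value each good at $\epsilon<\min_r p_r$. Maximal utilitarian welfare requires giving everything to agent $1$. Envy-freeness then requires $y_j\geq y_1+\epsilon m$ for all $j\neq1$. With a balanced budget, agent $1$ pays at least $\epsilon m(n-1)/n$.
\end{ejem}

\section{Related work}\label{sec:related}

Generalized binary utilities are also called restricted additive valuations \cite{ARS} or cost utilities \cite{Botan}. Botan et al.\ \cite{Botan} consider incentives in this domain without money. They give a strategyproof mechanism that is PO and guarantees maximin shares when there are $n+2$ goods. For binary utilities, and more generally for matroid rank functions, there are strategyproof and efficient mechanisms without money that are envy-free up to one good \cite{HPPS,BEF}. Li et al.\ \cite{LLLT} add one identically valued divisible good to binary indivisible goods, and obtain strategyproofness with a relaxation of envy-freeness.

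If incentives are ignored, a subsidy of at most the value of one item per agent removes envy under additive utilities \cite{HS,Brustle,LMS}. These results do not provide an EFX allocation. In fact, there are additive instances in which no EFX allocation can be made envy-free by payments \cite{PV}.

The closest earlier result is due to Goko et al.\ \cite{Goko}. For matroid rank functions, they give a polynomial-time mechanism that is strategyproof, envy-free and efficient, and in which a sponsor pays at most $1$ to each agent. Their domain and ours both contain the binary utilities, and neither contains the other. Our mechanism allows arbitrary prices, needs no sponsor and is group strategyproof. Its payments grow with $n$, and Theorem~\ref{thm:lower} shows that group strategyproofness forces this on efficient symmetric mechanisms.

On unrestricted domains, budget balance is incompatible with strategyproofness and efficiency \cite{GL79}. It is also incompatible with strategyproofness and envy-freeness, even for a single object of private value \cite{TT}. These results do not apply here, because an agent's value for a good can take only two publicly known values.

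We borrow three ingredients. The first is the egalitarian solution for divisible resources and dichotomous preferences, with its Lorenz dominance and group strategyproofness. It goes back to Bogomolnaia and Moulin \cite{BM04}; see \cite{CLPP,AY} for cake cutting and \cite{Ortega} for multi-unit assignment. Our proofs of Theorems~\ref{thm:unique} and~\ref{thm:gsp} follow this line of reasoning once Lemma~\ref{lem:egal} is available. The second is the algorithm of Gairing et al.\ \cite{GLMM}. The third is the idea behind Theorem~\ref{thm:chores}, which is a version with payments of an impossibility result of Bei, Huzhang and Suksompong \cite{BHS} for position-oblivious mechanisms without disposal. What we add are the pairwise pots, the fact that they turn every stable allocation into an exact egalitarian solution, and the matching lower bound.

\section{Concluding remarks}\label{sec:concl}

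In goods g-binary scenarios where unrequested goods can be withheld, the guarantees of \cite{CFPT} (EFX, PO and polynomial time) are compatible with exact envy-freeness and group strategyproofness. It is enough that any two agents exchange at most half of the highest price, and no outside money is needed.

Our lower bound uses both symmetry and group strategyproofness. We do not know whether an efficient, envy-free and budget balanced mechanism can have payments $O(\pi)$, independently of $n$, if symmetry is dropped or only individual strategyproofness is required. For chores, we do not know whether asymmetric mechanisms can achieve payments independent of $m$ for every number of agents.

\appendix

\section{Algorithm and proofs}\label{app}

\noindent{\bf Lemma \ref{lem:gap}.}
{\em Every vector of loads has a settlement. In any settlement, $U_i<U_j$ implies $y_i-y_j\geq\pi$ and $L_j-L_i>\pi$.}

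\begin{proof}
The set of pairwise schemes is compact, so some scheme minimizes $\sum_i(L_i+y_i)^2$. Suppose that it has $U_i<U_j$ and $z_{ij}<\pi/2$. Raising $z_{ij}$ slightly, and lowering $z_{ji}$ by the same amount, decreases the sum. Hence the minimizer is a settlement.

Now take any settlement and agents with $U_i<U_j$. Then $z_{ij}=\pi/2$, so
\[
y_i-y_j=\pi+\sum_{k\neq i,j}(z_{ik}-z_{jk}).
\]
If $U_k>U_i$, then $z_{ik}=\pi/2\geq z_{jk}$. Otherwise $U_k<U_j$, and then $z_{jk}=-\pi/2\leq z_{ik}$. So every term of the sum is nonnegative and $y_i-y_j\geq\pi$. Finally, $L_j-L_i=(U_j-U_i)+(y_i-y_j)>\pi$.
\end{proof}

Given a settlement, let $\theta_1<\dots<\theta_\ell$ be the distinct values of $U_i$. The sets $B_t=\{i:U_i=\theta_t\}$ are its \emph{blocks}. We put $P_t=B_1\cup\dots\cup B_t$ and $P_0=\emptyset$.

\begin{lema}\label{lem:algo}
The payments returned by Algorithm~\ref{algo} are those of every settlement for the loads of $F$.
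\end{lema}

\begin{proof}
Fix a settlement, with final utilities $U$, and number the agents as in the algorithm. By Lemma~\ref{lem:gap}, $U_1\leq\dots\leq U_n$, so the blocks are consecutive intervals. We have $\sum_{i\leq k}(n+1-2i)=k(n-k)$. Hence \eqref{eq:cut} gives
\[
U_1+\dots+U_k\leq a_1+\dots+a_k\qquad\text{for all }k.
\]
Equality holds when $k=|P_t|$, because then $z_{ij}=\pi/2$ for all $i\leq k<j$.

Suppose that an iteration of the loop starts with $s=|P_{t-1}|$, as the first one does with $t=1$. For every $k>s$,
\[
\frac{a_{s+1}+\dots+a_k}{k-s}\geq\frac{U_{s+1}+\dots+U_k}{k-s}\geq\theta_t .
\]
Both inequalities are equalities for $k=|P_t|$, and the second is strict for $k>|P_t|$. So the iteration finds $\theta=\theta_t$ and $e=|P_t|$, and it sets $y_k=U_k-L_k$ for $k\in B_t$. The lemma follows by induction on $t$.
\end{proof}

We next describe goods and money in a common language. An \emph{item} is either a good or a \emph{pot}. There is one pot $\{i,j\}$, of price $\pi$, for every pair of distinct agents. At a profile $W$, agent $i$ \emph{lists} the goods of $W_i$ and the $n-1$ pots that contain her. The pots she lists do not depend on her report.

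For an allocation $F$ and a pairwise scheme $z$, define the amount of item $\omega$ that $i$ \emph{receives} by
\[
x_{i\omega}=
\begin{cases}
p_\omega & \text{if $\omega$ is a good in } F_i,\\
\pi/2+z_{ij} & \text{if $\omega$ is a pot } \{i,j\},\\
0 & \text{otherwise.}
\end{cases}
\]
Then $x_{i\omega}\geq0$ and $\sum_i x_{i\omega}\leq p_\omega$. With $h=(n-1)\pi/2$, we have for every profile $W$
\begin{equation}\label{eq:items}
p(F_i\cap W_i)+y_i+h=\sum_{\omega\text{ listed by $i$ at $W$}}x_{i\omega}.
\end{equation}

\begin{lema}\label{lem:egal}
Let $F$ be stable for $W$, and let $z$ be a settlement for its loads. Let $\Omega_t$ be the set of items listed by some agent of $B_t$ and by no agent of $P_{t-1}$. Then:
\begin{enumerate}
\item if $x_{i\omega}>0$, then $i$ lists $\omega$, and $U_i\leq U_j$ for every $j$ who lists $\omega$;
\item every item of $\Omega_t$ goes entirely to agents of $B_t$ who list it, and the agents of $B_t$ receive nothing outside $\Omega_t$.
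\end{enumerate}
\end{lema}

\begin{proof}
Let $x_{i\omega}>0$. Since $F_i\subseteq W_i$, agent $i$ lists $\omega$. Suppose that $j$ also lists $\omega$ and that $U_j<U_i$. If $\omega$ is a good, Lemma~\ref{lem:gap} gives $L_i-L_j>\pi\geq p_\omega$, which contradicts stability. If $\omega$ is a pot, then $\omega=\{i,j\}$ and $z_{ij}=-\pi/2$, which contradicts $x_{i\omega}>0$. This proves part 1.

Every listed item is distributed entirely: the goods because $F$ is efficient, and the pots because $z_{ij}+z_{ji}=0$. Part 2 now follows from part 1.
\end{proof}

\noindent{\bf Theorem \ref{thm:unique}.}
{\em Fix a profile in a goods g-binary scenario. All stable allocations, with all their settlements, give the same vector $U$ of final utilities. Moreover, let $V$ be the vector of final utilities of any allocation combined with any pairwise scheme. Then, for every $k$, the sum of the $k$ smallest entries of $U$ is at least the sum of the $k$ smallest entries of $V$.}

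\begin{proof}
Let $U$ come from one stable allocation and one of its settlements, and write $U(K)=\sum_{i\in K}U_i$. The agents of $P_t$ list exactly the items of $\Omega_1\cup\dots\cup\Omega_t$. By \eqref{eq:items} and part 2 of Lemma~\ref{lem:egal},
\begin{equation}\label{eq:dom}
V(P_t)\leq p(\Omega_1\cup\dots\cup\Omega_t)-h|P_t|=U(P_t)\qquad\text{for all }t.
\end{equation}

Let $|P_{t-1}|<k\leq|P_t|$ and $\alpha=(k-|P_{t-1}|)/|B_t|$. Let $K$ consist of $P_{t-1}$ and of the $k-|P_{t-1}|$ agents of $B_t$ with the smallest values $V_i$. Then $|K|=k$ and
\[
V(K)\leq(1-\alpha)V(P_{t-1})+\alpha V(P_t)\leq(1-\alpha)U(P_{t-1})+\alpha U(P_t).
\]
The last expression is the sum of the $k$ smallest entries of $U$. This proves the second assertion.

For the first, suppose that $V$ also comes from a stable allocation and a settlement. Put $\Delta_t=V(P_t)-U(P_t)$. Then $\Delta_t\leq0$ by \eqref{eq:dom}. Also $\Delta_0=\Delta_\ell=0$, since both outcomes are efficient and budget balanced. Therefore
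\[
\sum_i U_i(V_i-U_i)=\sum_{t=1}^{\ell}\theta_t(\Delta_t-\Delta_{t-1})
=\sum_{t=1}^{\ell-1}(\theta_t-\theta_{t+1})\Delta_t\geq0 .
\]
Exchanging the roles of $U$ and $V$ gives $\sum_i V_i(U_i-V_i)\geq0$. The sum of these two inequalities is $-\sum_i(U_i-V_i)^2\geq0$, so $U=V$.
\end{proof}

\noindent{\bf Theorem \ref{thm:main}.}
{\em Under a goods g-binary scenario, Algorithm~\ref{algo} runs in polynomial time and is symmetric. Its allocation is efficient and EFX. Its outcome is envy-free and budget balanced, and $|y_i|\leq(n-1)\pi/2$ for every agent $i$.}

\begin{proof}
The first line takes polynomial time by Theorem~\ref{thm:glmm}. The remaining lines take $O(n^2)$ arithmetic operations.

The allocation is stable, hence efficient. It is EFX because, for $r\in F_j\cap W_i$,
\[
u_i(F_j\setminus\{r\})\leq L_j-p_r\leq L_i=u_i(F_i).
\]

By Lemma~\ref{lem:algo}, the payments come from a settlement. So they add up to zero, and each is a sum of $n-1$ terms of absolute value at most $\pi/2$.

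Renaming agents and equally priced goods maps stable allocations and settlements to stable allocations and settlements. Symmetry thus follows from the uniqueness in Theorem~\ref{thm:unique}.

It remains to prove envy-freeness. Let $i,j\in\MA$. If $U_i\geq U_j$, then
\[
u_i(F_j)+y_j\leq L_j+y_j=U_j\leq U_i .
\]
If $U_i<U_j$, then $i$ requests no good of $F_j$ by part 1 of Lemma~\ref{lem:egal}, and $y_j<y_i$ by Lemma~\ref{lem:gap}. Hence $u_i(F_j)+y_j=y_j<y_i\leq U_i$.
\end{proof}

\noindent{\bf Theorem \ref{thm:gsp}.}
{\em Under a goods g-binary scenario, Algorithm~\ref{algo} is group strategyproof, whichever stable allocation is selected in its first line.}

\begin{proof}
Let $W$ be the true profile and $W'$ the reported one. By Lemma~\ref{lem:algo}, both outcomes consist of a stable allocation and a settlement. Let $x$, $U$, $B_t$ and $\Omega_t$ refer to the outcome at $W$. Let $x'$ refer to the outcome $(F',y')$ at $W'$, and put
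\[
U'_i=p(F'_i)+y'_i,\qquad V_i=p(F'_i\cap W_i)+y'_i .
\]
These are the apparent and the true final utility of $i$ after the lie. We always have $V_i\leq U'_i$, with equality if $W'_i=W_i$.

Call $j$ a \emph{loser} if $V_j<U_j$. In a manipulation, every loser reports truthfully. Assuming this, we show that $V_i=U_i$ for every agent who is not a loser. Then nobody gains, so no manipulation exists. Below, ``lists'' refers to $W$ unless stated otherwise.

We first observe the following.
\begin{quote}
$(*)$ If $i$ is not a loser, $x'_{i\omega}>0$, and a loser $j$ lists $\omega$, then $U_i<U_j$.
\end{quote}
Indeed, $j$ is truthful, so she also lists $\omega$ at $W'$. Part 1 of Lemma~\ref{lem:egal}, applied at $W'$, gives $U'_i\leq U'_j$. Hence
\[
U_i\leq V_i\leq U'_i\leq U'_j=V_j<U_j .
\]

Let $N_t$ be the set of agents of $B_t$ who are not losers. Let $T_t$ be the set of items of $\Omega_t$ that no loser in $B_t$ lists. By part 2 of Lemma~\ref{lem:egal}, $x$ gives the items of $T_t$ entirely to agents of $N_t$ who list them. By \eqref{eq:items},
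\begin{equation}\label{eq:T}
p(T_t)\leq\sum_{i\in N_t}(U_i+h).
\end{equation}

We prove by induction on $t$ that $V_i=U_i$ for all $i\in N_t$, and that $x'$ gives the items of $T_t$ entirely to $N_t$. Assume this for all smaller indices. Let $i\in N_t$, and let $\omega$ be an item that $i$ lists and for which $x'_{i\omega}>0$. Then $\omega\in\Omega_s$ for some $s\leq t$. Since $U_i=\theta_t\geq\theta_s$, observation $(*)$ shows that no loser in $B_s$ lists $\omega$. So $\omega\in T_s$, and the induction hypothesis excludes $s<t$. Therefore $\omega\in T_t$. Using \eqref{eq:items} and \eqref{eq:T}, we obtain
\[
\sum_{i\in N_t}(V_i+h)\leq\sum_{i\in N_t}\sum_{\omega\in T_t}x'_{i\omega}\leq p(T_t)\leq\sum_{i\in N_t}(U_i+h).
\]
But $V_i\geq U_i$ for every $i\in N_t$. So $V_i=U_i$ on $N_t$, and all three inequalities are equalities. Equality in the second one says that $x'$ gives $T_t$ entirely to $N_t$. This completes the induction.
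\end{proof}

\noindent{\bf Theorem \ref{thm:lower}.}
{\em Suppose that at least $n(n-1)/2$ goods have price $\pi$. There is a profile at which every efficient, symmetric and group strategyproof mechanism has $y_k-y_{k+1}=\pi$ for $k=1,\dots,n-1$. Consequently, at this profile, (1) some payment has absolute value at least $(n-1)\pi/2$, and (2) if all payments are nonnegative, the largest is at least $(n-1)\pi$ and their sum is at least $n(n-1)\pi/2$.}

\begin{proof}
We first show that withdrawing an unsuccessful request changes nobody's final utility. Let $S$ be a profile at which a good $r$ is requested by exactly two agents $i$ and $j$, and is given to $j$. Let $S'$ be obtained by deleting $r$ from the list of $i$. We claim that $U(S')=U(S)$.

By efficiency, $r$ also goes to $j$ at $S'$. So each of the two outcomes gives the same final utilities whether it is evaluated with $S$ or with $S'$. Strategyproofness for $i$, applied in both directions, gives $U_i(S)=U_i(S')$. If $U_k(S')>U_k(S)$ for some $k$, then $S'$ is a manipulation by $\{i,k\}$ at $S$. If $U_k(S')<U_k(S)$, then $S$ is a manipulation by $\{i,k\}$ at $S'$. This proves the claim.

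Now let $W$ be a profile of pairwise disjoint lists in which $W_k$ consists of $k-1$ goods of price $\pi$. Fix $k<n$ and a good $r\in W_{k+1}$. Let $S$ be obtained from $W$ by adding $r$ to the list of $k$. Consider a renaming that exchanges the agents $k$ and $k+1$, exchanges the sets $W_k$ and $W_{k+1}\setminus\{r\}$, and fixes everything else. It leaves $S$ unchanged, so symmetry gives
\[
U_k(S)=U_{k+1}(S).
\]
The same renaming maps $W$ to the profile $\widetilde W$ obtained from $S$ by deleting $r$ from the list of $k+1$.

At $S$, the good $r$ goes to $k$ or to $k+1$. If it goes to $k+1$, the claim gives $U(W)=U(S)$. If it goes to $k$, the claim gives $U(\widetilde W)=U(S)$, and by symmetry $U(W)$ is obtained from $U(\widetilde W)$ by exchanging the entries $k$ and $k+1$. In both cases, $U_k(W)=U_{k+1}(W)$.

By efficiency, $U_k(W)=(k-1)\pi+y_k$ for every $k$. Hence $y_k-y_{k+1}=\pi$ for all $k<n$, that is, $y_k=y_n+(n-k)\pi$. Both consequences follow.
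\end{proof}

\noindent{\bf Theorem \ref{thm:chores}.}
{\em Consider two agents and $m=4q$ chores with utilities in $\{0,-1\}$. Every efficient, symmetric, strategyproof and budget balanced mechanism makes, at some profile, a payment of absolute value at least $m/8$. The same holds for two agents and $m=4q$ goods of price $1$ if every good must always be handed out.}

\begin{proof}
Describe agent $i$ by the set $Z_i$ of chores that she values at $0$, so that $u_i(X)=-|X\setminus Z_i|$. Let $c$ be the largest absolute value of a payment over all profiles.

First let $Z_1=Z_2=Z$, where $|Z|=2q$. The final utilities add up to $-2q$, so by symmetry both equal $-q$. One of the agents, say agent $2$, gets at most $q$ chores of $Z$. Choose $H\subseteq Z$ with $|H|=q$ that contains them. Let $Y$ be the set of her chores outside $Z$, and let $y_2$ be her payment. From $-|Y|+y_2=-q$ we get $|Y|\geq q-c$. Choose $Y'\subseteq\MR\setminus Z$ with $|Y'|=q$ and
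\[
|Y\cap Y'|=\min\{q,|Y|\}\geq q-c .
\]

Now let $Z_1=Z$ and $Z_2=H\cup Y'$. This profile is unchanged if we exchange the two agents and exchange $Z\setminus H$ with $Y'$. Exactly $q$ chores are costly for both agents. By efficiency, budget balance and symmetry, both final utilities equal $-q/2$. If agent $2$ reports $Z$ instead, her true final utility is
\[
-|Y\setminus Y'|+y_2=-q+|Y\cap Y'|\geq-c .
\]
Strategyproofness gives $-q/2\geq-c$, that is, $c\geq m/8$.

Finally, take a mechanism for goods with the stated properties that always hands out every good. Run it on the lists $W_i=\MR\setminus Z_i$, keep its payments, and assign to agent $i$ the chores $\MR\setminus F_i$. With two agents, this assigns every chore exactly once. The utility of $i$ for these chores is $|F_i\cap W_i|-|W_i|$, which differs from her utility for the goods $F_i$ by a term independent of the outcome. So we obtain an efficient, symmetric, strategyproof and budget balanced mechanism for chores, and the bound applies to it.
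\end{proof}

\end{document}
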